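\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{Ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bn}{\mathbf n}
\newcommand{\bt}{\mathbf t}
\newcommand{\bq}{\mathbf q}
\newcommand{\be}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bh}{\mathbf h}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\tw}{\tilde{\mathbf w}}
\newcommand{\hg}{\hat{\boldsymbol g}}

\begin{document}

\title{The Optimal Convergence Rate of Biased Federated Learning\\
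with Block-Dependent Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless federated learning (FL) can reduce its aggregation noise by giving devices unequal, time-invariant participation levels. With one level per device, the server follows the gradient of a re-weighted objective, and the attainable linear rate does not depend on the levels. We ask how fast the server can converge when the levels differ between subbands or layers, so that the aggregate is no longer a gradient. For $\mu$-strongly convex, $L$-smooth local objectives, a participation matrix $P$ leaves the aggregate with an explicit monotonicity constant $\mu_P\le\mu$, and the usual update takes order $(L/\mu_P)\ln(1/\varepsilon)$ rounds. We prove that the optimal number of rounds is $\Theta\big((\sqrt{\mu L}/\mu_P)\ln(1/\varepsilon)\big)$, for \emph{every} $P$ with $\mu_P>0$ and all $L\ge3\mu$. Thus acceleration always gains the factor $\sqrt{L/\mu}$, but it does not reduce the penalty $\mu/\mu_P$. The upper bound is attained by a momentum update that tolerates channel noise and projection. The lower bound holds for every deterministic server that observes the noise-free aggregate. For quadratic objectives and balanced $P$, we find the optimal rate exactly. It is the classical rate $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$ multiplied by $\sqrt{1+r}+\sqrt r$, where $r$ is the $\chi^2$-radius of the columns of $P$.
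\end{abstract}

\section{Introduction}
In federated learning (FL), $N$ devices and a parameter server (PS) cooperate to compute
\begin{equation}
\bw^*=\arg\min_{\bw\in\R^d}F(\bw),\qquad F=\frac1N\sum_{m\in[N]}f_m, \tag{P}
\end{equation}
where only device $m$ knows $f_m$. On a wireless uplink, equal weighting is expensive, because the weakest device dictates the noise level or the latency. Ul Abrar and Michelusi \cite{source} therefore let device $m$ enter the average update with a fixed weight $p_m$, which they tune against the update variance. Their analysis rests on the fact that the mean update is the gradient of $\sum_mp_mf_m$. This function has the same curvature bounds as $F$. The bias moves the limit, but it does not change the linear rate at which the limit is approached.

A large model, however, is sent in many blocks. Subbands have different gains, and layers have different gradient magnitudes. Applying the design of \cite{source} to each block gives a \emph{matrix} of participation levels, and the mean update is then in general not the gradient of any function. This paper answers the following question: \emph{given the participation matrix, what is the fastest rate at which any PS can converge?}

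\subsection{Related Works and Motivation}
The biased designs of \cite{source,ncvx} and the debiasing method of \cite{xiang} use one weight per device. Coordinate-dependent weights arise in truncated channel inversion across subcarriers \cite{zhu} when the gains persist, and in sub-model training \cite{heterofl}. Gade and Vaidya \cite{gade} allow such weights under a symmetry condition that removes the bias. Shulgin and Richt\'arik \cite{shulgin} analyze sub-model training on quadratics and observe that the aggregate need not be a descent direction. These works do not address optimal rates.

One can also treat the aggregate as a gradient with an error. This gives unaccelerated rates for biased SGD \cite{ajalloeian} and, in Byzantine-robust learning, a breakdown point that depends on the heterogeneity \cite{allouah}. Our well-posedness condition $\mu_P>0$ plays the role of that breakdown point. Gaucher \emph{et al.} \cite{gaucher} obtain Byzantine-robust acceleration through inexact gradient oracles. In these models the error may be adversarial. Here it is generated by a fixed, known matrix, so a lower bound must be realized through that matrix.

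A third view treats the aggregate as a strongly monotone field. General methods for such fields are linear in the condition number. Faster methods are known when the gradient part and the remainder can be evaluated separately \cite{clo}, which a superimposed signal does not allow. They are also known for linear fields whose spectrum lies in a given thin ellipse \cite{manteuffel,azizian}. These last two works are the closest to our result on quadratics. We show that block-dependent participation produces an ellipse whose foci are exactly $\mu$ and $L$, and that for balanced matrices no deterministic method beats the resulting rate.

\subsection{Contributions and Organization}
The field seen by the PS has condition number of order $L/\mu_P$. One might expect the optimal round count to scale either as this number, as for general monotone fields, or as its square root, as for gradients. We show that it does neither.
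\begin{enumerate}
\item We prove that a momentum update converges linearly with exponent $\Omega(\mu_P/\sqrt{\mu L})$ for every $P$ with $\mu_P>0$. The result covers non-quadratic objectives, noise and projection (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for \emph{each} such $P$ (Theorem~\ref{thm:lower}). It holds even if the PS knows $P$ and all devices have the same minimizer. In the hard instance, each device couples distant coordinates, but the couplings that would help the PS cancel in the aggregate.
\item For quadratics and balanced $P$, we determine the minimax error within a factor of $5$ at every horizon, and hence the exact optimal rate (Theorem~\ref{thm:exact}).
\end{enumerate}
Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:conv} states the results. Sec.~\ref{sec:design} draws consequences for design, Sec.~\ref{sec:num} evaluates the bounds, and Sec.~\ref{sec:concl} concludes. The theorems are proved in Appendix~A and the lemmas in Appendix~B.

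\subsection{Notation}
Vectors are boldface and $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\otimes$ is the Kronecker product. A \emph{symmetric contraction} is a symmetric operator of norm at most one. The projection onto a closed convex set $\mathcal W$ is $\mathcal P_{\mathcal W}$.

\section{System Model and Block-Wise Biased FL}\label{sec:model}
The model is divided into $B$ blocks of dimensions $d_1,\dots,d_B$. In round $t$, the PS broadcasts a point $\by_t$ and receives an aggregate $\hg_t$ of the local gradients at that point. The \emph{participation matrix} $P=(p_{m,i})\in\R^{N\times B}$ is nonnegative, and each of its columns sums to one. Let $P_m$ be the operator that multiplies block $i$ by $p_{m,i}$, so that $\sum_mP_m=I$. We use the same symbol whatever the block dimensions are. In particular, $P_m$ acts on $\R^B$ as a diagonal matrix. The \emph{mean field} is
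\begin{equation}\label{eq:V}
V(\bw)=\sum_{m\in[N]}P_m\nabla f_m(\bw).
\end{equation}

\begin{Ass}\label{ass:f}
Every $f_m$ is $\mu$-strongly convex and $L$-smooth on $\R^d$, with $0<\mu<L$.
\end{Ass}
\begin{Ass}\label{ass:g}
Conditionally on the past, $\hg_t$ has mean $V(\by_t)$ and $\E\|\hg_t-V(\by_t)\|^2\le\zeta$.
\end{Ass}

\subsection{Block-Wise Transmission}
Suppose that block $i$ is sent by the over-the-air scheme of \cite{source}, with pre-scalers $\gamma_{m,i}$, average Rayleigh gains $\Lambda_{m,i}$, symbol energy $E_s$, and a gradient bound $G_i$ valid at the broadcast points. Then
\[
p_{m,i}=\frac{\alpha_{m,i}}{\sum_n\alpha_{n,i}},\qquad
\alpha_{m,i}=\gamma_{m,i}\exp\Big\{-\frac{\gamma_{m,i}^2G_i^2}{d_i\Lambda_{m,i}E_s}\Big\}.
\]
Assumption~\ref{ass:g} holds with $\zeta$ equal to the sum over blocks of the bound in \cite[Lemma~1]{source}. The digital scheme with block-specific thresholds and post-scalers is covered in the same way by \cite[Lemma~2]{source}. The setting of \cite{source} is the \emph{flat} case, in which all columns of $P$ are equal.

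\subsection{The Participation Radius}
Our bounds on the rate depend on $P$ through one number. Define
\begin{equation}\label{eq:theta}
\theta=\max_{\bv\in\R^B,\ \|\bv\|=1}\ \sum_m\|P_m\bv\|\ \ge1,\qquad r=\theta^2-1.
\end{equation}
A device whose row of $P$ is zero does not affect $V$. We omit such devices everywhere except in the bias bound \eqref{eq:bias}.

\begin{lemma}\label{lem:radius}
We have $\theta^2=\min_\pi\max_i\sum_mp_{m,i}^2/\pi_m$, where $\pi$ ranges over positive probability vectors. Let $\pi$ be a minimizer and let $\bv$ be a maximizer in \eqref{eq:theta}. Then $\|P_m\bv\|=\theta\pi_m$, and the unit vectors $\bn_m=P_m\bv/(\theta\pi_m)$ satisfy $\sum_mP_m\bn_m=\theta\bv$. For any real or complex vectors $\bu_m$, with $\bar\bu=\sum_m\pi_m\bu_m$,
\begin{align}
\Big\|\sum_mP_m\bu_m\Big\|^2&\le\theta^2\sum_m\pi_m\|\bu_m\|^2,\label{eq:gain}\\
\Big\|\sum_mP_m\bu_m-\bar\bu\Big\|^2&\le r\Big(\sum_m\pi_m\|\bu_m\|^2-\|\bar\bu\|^2\Big).\label{eq:var}
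\end{align}
\end{lemma}
Thus $r$ is the radius of the smallest $\chi^2$-ball that contains all columns of $P$, and $r=0$ exactly in the flat case. The minimax identity is the order-two case of the classical one for Sibson's information radius \cite{sibson}. Now set
\begin{equation}\label{eq:muP}
c=\frac{L+\mu}2,\qquad\delta=\frac{L-\mu}2,\qquad\mu_P=c-\theta\delta,\qquad\lambda_P=\frac{\mu_P}{\sqrt{\mu L}}.
\end{equation}
\begin{Ass}\label{ass:P}
$\mu_P>0$, or equivalently $r<4\mu L/(L-\mu)^2$.
\end{Ass}
Each map $\bw\mapsto\nabla f_m(\bw)-c\bw$ is $\delta$-Lipschitz. By \eqref{eq:gain}, the map $\bw\mapsto V(\bw)-c\bw$ is $\theta\delta$-Lipschitz. Hence $V$ is $\mu_P$-strongly monotone and, by the contraction principle, has a unique zero $\tw$. Let $\kappa^2=\frac1N\sum_m\|\nabla f_m(\bw^*)\|^2$. Since $V(\bw^*)=\sum_m(P_m-I/N)\nabla f_m(\bw^*)$, the Cauchy--Schwarz argument of \cite{source}, applied in each block, gives
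\begin{equation}\label{eq:bias}
\|\tw-\bw^*\|^2\le\frac{\|V(\bw^*)\|^2}{\mu_P^2}\le\frac{N\kappa^2}{\mu_P^2}\max_i\sum_{m\in[N]}\Big(p_{m,i}-\frac1N\Big)^2.
\end{equation}

\begin{remark}\label{rem:plain}
Let $\bb_m=(\bv+\bn_m)/\|\bv+\bn_m\|$. The symmetric orthogonal matrix $R_m=2\bb_m\bb_m^\top-I$ exchanges $\bv$ and $\bn_m$, so $\sum_mP_mR_m\bv=\theta\bv$. If $\mu_P\le0$, the quadratic forms with Hessians $cI-(c/\theta)R_m$ satisfy Assumption~\ref{ass:f}, and their mean field vanishes on a line. Assumption~\ref{ass:P} is therefore needed for the problem to be well posed. The Hessians $cI\mp\delta R_m$ give mean fields with eigenvalues $c\mp\theta\delta$. So the best constant step for the plain update $\bw\leftarrow\bw-\eta V(\bw)$ is $\eta=1/c$, and its worst-case contraction factor is exactly $1-\mu_P/c$.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
We use Nesterov's update \cite{nesterov} with a more conservative tuning. Starting from $\bw_{-1}=\bw_0\in\mathcal W$, let
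\begin{equation}\label{eq:alg}
\by_t=\bw_t+\beta(\bw_t-\bw_{t-1}),\qquad
\bw_{t+1}=\mathcal P_{\mathcal W}(\by_t-\eta\hg_t),\qquad\beta=1-4\sqrt{\eta\mu}.
\end{equation}
The devices operate as before, and neither $\eta$ nor $\beta$ depends on $P$. The set $\mathcal W$ may be $\R^d$, or any origin-centered ball of radius at least $\|V(\mathbf 0)\|/\mu_P$. In the latter case, the broadcast points stay in the ball of three times that radius, where the gradients are bounded.

\begin{theorem}[Accelerated convergence]\label{thm:upper}
Let Assumptions~\ref{ass:f}--\ref{ass:P} hold. Let $\mathcal W$ be closed and convex with $\tw\in\mathcal W$, and let $0<\eta\le1/(64L)$. Then \eqref{eq:alg} satisfies
\[
\E\|\bw_t-\tw\|^2\le
\underbrace{\frac{3L}{\mu}\Big(1+\frac{\mu_P}{50}\sqrt{\frac\eta\mu}\Big)^{-t}\|\bw_0-\tw\|^2}_{\text{initialization error}}
+\underbrace{34\sqrt{\frac\eta\mu}\,\frac{\zeta}{\mu_P}}_{\text{variance}}.
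\]
Consequently, $\E\|\bw_t-\bw^*\|^2$ is at most twice the sum of this bound and the model bias bound \eqref{eq:bias}.
\end{theorem}

To ask whether a PS can do better, we remove the noise. A \emph{$T$-round method} is a deterministic rule that knows $P$, $\mu$ and $L$. It adaptively broadcasts $T$ arbitrary points, observes $V$ exactly at each, and outputs $\hat\bw$. It may treat the blocks differently and need not stay in the span of its observations. Define
\begin{equation}\label{eq:minimax}
\mathcal E_T(P)=\sup_{d_1,\dots,d_B}\ \inf_{\text{methods}}\ \sup_{\{f_m\}}\ \frac{\|\hat\bw-\tw\|}{\|\tw\|},
\end{equation}
where the objectives satisfy Assumption~\ref{ass:f} and $\tw\ne\mathbf 0$. Let $\mathcal E^{\rm q}_T(P)\le\mathcal E_T(P)$ be the same quantity for quadratic objectives.

\begin{theorem}[Lower bound for every participation matrix]\label{thm:lower}
Let $L\ge3\mu$ and let $P$ satisfy Assumption~\ref{ass:P}. Then, for every $T\ge1$,
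\[
\mathcal E^{\rm q}_T(P)\ge\exp(-363\,\lambda_PT).
\]
The bound holds already for instances in which all $f_m$ have the same minimizer, so that $\tw=\bw^*$.
\end{theorem}

Theorem~\ref{thm:upper} with $\zeta=0$, $\bw_0=\mathbf 0$ and $\eta=1/(64L)$ gives $\mathcal E_T(P)^2\le(3L/\mu)(1+\lambda_P/400)^{-T}$. We have $\ln(1+\lambda_P/400)\ge\lambda_P/401$, and $3L/\mu\le\varepsilon^{-2}$ whenever $\varepsilon\le\mu/L\le1/3$. This yields our main conclusion.

\begin{corollary}[Optimal round complexity]\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:lower}, let $0<\varepsilon\le\mu/L$ and let $T_\varepsilon$ be the least $T$ with $\mathcal E_T(P)\le\varepsilon$. Then
\[
\frac1{363}\,\frac{\sqrt{\mu L}}{\mu_P}\ln\frac1\varepsilon\ \le\ T_\varepsilon\ \le\ \Big\lceil1604\,\frac{\sqrt{\mu L}}{\mu_P}\ln\frac1\varepsilon\Big\rceil.
\]
\end{corollary}
The plain update costs $(L/\mu)\cdot(\mu/\mu_P)$ rounds per constant-factor reduction of the error, and the optimum is $\sqrt{L/\mu}\cdot(\mu/\mu_P)$. The ill-conditioning of the data can be accelerated, but the ill-conditioning created by the participation matrix cannot.

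We have not optimized the constants above. On quadratics we can be exact. Call $P$ \emph{balanced} if all rows have the same sum, all rows have the same Euclidean norm, and all columns have the same Euclidean norm. This holds whenever the rows are permutations of one another and the columns are too.

\begin{theorem}[Exact rate on quadratics]\label{thm:exact}
Let $P$ satisfy Assumption~\ref{ass:P}, and put
\[
\rho_P=\big(\sqrt{1+r}+\sqrt r\big)\,\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}<1.
\]
The Chebyshev iteration for the interval $[\mu,L]$ gives $\mathcal E^{\rm q}_T(P)\le5\rho_P^T$ for all $T\ge1$. If $P$ is balanced, then also $\mathcal E^{\rm q}_T(P)\ge\rho_P^T$.
\end{theorem}
For balanced $P$, the method that is optimal for flat participation therefore keeps the optimal rate without any retuning. That rate is sensitive to small departures from flatness, since it deteriorates with $\sqrt r$, whereas $\mu_P$ deteriorates with $r$.

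\section{Rate-Aware Biased FL Design}\label{sec:design}
The designs in \cite{source} leave the initialization error out of the objective, since in the flat case it does not depend on the participation levels. For block-wise designs it does, and Theorem~\ref{thm:lower} shows that a better update rule cannot remove this dependence.

\subsection{A Convex Deadline Constraint}
Suppose that the initialization error must fall by a factor $\varepsilon$ within $T$ rounds. By Lemma~\ref{lem:radius} and Corollary~\ref{cor:main}, this amounts to the existence of a probability vector $\pi$ with
\begin{equation}\label{eq:design}
\sum_m\frac{p_{m,i}^2}{\pi_m}\le\theta_0^2\quad\forall i\in[B],\qquad
\theta_0=\frac1\delta\Big(c-\frac{C\sqrt{\mu L}}T\ln\frac1\varepsilon\Big)\ge1.
\end{equation}
The condition is necessary with $C=1/363$ and sufficient with $C=1604$. It is jointly convex in $(P,\pi)$, so it can be added without approximation to block-wise versions of the convex surrogates in \cite[Sec.~IV]{source}.

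\subsection{Fixed Subband Scheduling}
Suppose that each block averages $K$ of the $N$ devices with equal weights, and that every device serves the same number of blocks. This models devices that avoid their persistently weak subbands. The matrix is balanced with $\theta^2=N/K$, so the optimal rate on quadratics is
\begin{equation}\label{eq:KN}
\rho_P=\frac{\sqrt N+\sqrt{N-K}}{\sqrt K}\cdot\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
\end{equation}
If the blocks are interchangeable, their assignment to subbands can be redrawn uniformly in each round. This makes the mean participation flat, and the differences between subbands then contribute to $\zeta$ instead. The first factor in \eqref{eq:KN} is the price of keeping the assignment fixed.

\section{Numerical Results}\label{sec:num}
We evaluate Remark~\ref{rem:plain} and Theorem~\ref{thm:exact} at $\mu=0.01$ and $L=2.01$, the constants of the softmax task in \cite{source}. Each block omits a single device, so $K=N-1$. The table lists worst-case round counts for $\varepsilon=10^{-3}$ on quadratics. They are computed from the formulas and are not simulations.
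\begin{center}
\begin{tabular}{l|c|c|c|c}
Participation & $\mu_P$ & Plain update & Chebyshev, at most & Any method, at least\\\hline
Flat & $10^{-2}$ & $695$ & $61$ & $49$\\
$N=100$ & $4.96\cdot10^{-3}$ & $1403$ & $208$ & $169$\\
$N=60$ & $1.56\cdot10^{-3}$ & $4466$ & $742$ & $602$\\
$N=51$ & $4.95\cdot10^{-5}$ & $\approx1.41\cdot10^5$ & $\approx2.44\cdot10^4$ & $\approx1.98\cdot10^4$
\end{tabular}
\end{center}
Omitting one device in a hundred from each block doubles the cost of the plain update and more than triples the optimal cost. Between the last two rows, $\mu_P$ falls by a factor of about $31$ and the optimal cost grows by a factor of about $33$. A square-root law would predict a factor below $6$.

\section{Conclusion}\label{sec:concl}
We determined the optimal round complexity of biased FL, up to absolute constants, for every well-posed participation matrix. For balanced matrices and quadratic objectives we found the exact rate. The lower bounds are worst-case statements in high dimension, for a deterministic PS that observes the mean field. They do not cover a PS that extracts individual gradients from orthogonal transmissions or from fading fluctuations. The exact rate for non-quadratic objectives, and for unbalanced matrices, remains open.

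\section*{Appendix A}
This appendix proves Theorems~\ref{thm:upper}--\ref{thm:exact}, using Lemmas~\ref{lem:split} and~\ref{lem:chain} of Appendix~B. Define $0\le s<s_*$ by $\cosh s=\theta$ and $\cosh s_*=c/\delta$. Then $\sinh s=\sqrt r$, $\sinh s_*=\sqrt{\mu L}/\delta$ and $\rho_P=e^{s-s_*}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Translate so that $\tw=\mathbf 0$, and subtract from each $f_m$ its affine approximation at $\mathbf 0$. This leaves $V$ unchanged, because $V(\mathbf 0)=\mathbf 0$. We may then use $F_\pi$, $\nu$, $\Phi$, $\be$ and $D$ from Lemma~\ref{lem:split}. Put $b=1-\beta=4\sqrt{\eta\mu}\le1/2$.

Fix a round and write
\[
\bx=\bw_t,\qquad\by=\by_t,\qquad\bq=\by-\bx,\qquad\bu=b\bx+\bq=b\by+\beta\bq,\qquad\bG=(\by-\bw_{t+1})/\eta.
\]
A superscript $+$ denotes the next round, and $V,\be,D$ are evaluated at $\by$. By \eqref{eq:alg},
\[
\bx^+-\bx=\bq-\eta\bG,\qquad\bq^+=\beta(\bq-\eta\bG),\qquad\bu^+=\bu-\eta\bG.
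\]
Our Lyapunov function is
\[
\mathcal L=\beta\Phi(\bx)+Q,\qquad Q=\frac{\|\bu\|^2+\|\bq\|^2/\beta}{4\eta}.
\]
We have $Q\ge b^2\|\bx\|^2/(8\eta)=2\mu\|\bx\|^2$ and $\Phi(\bx)\ge-\mu\|\bx\|^2/2$. At $t=0$ we have $\bq=\mathbf 0$. Hence
\begin{equation}\label{eq:Lbounds}
\mathcal L\ge\tfrac32\mu\|\bx\|^2,\qquad\mathcal L_0\le(\tfrac L2+4\mu)\|\bw_0\|^2\le\tfrac92L\|\bw_0\|^2.
\end{equation}
Until the last step, expectations are conditional on the past.

\noindent\underline{\bf Projection and noise:}
Let $\boldsymbol\xi=\hg_t-V$ and let $\bz\in\mathcal W$ be determined by the past. The projection inequality reads $\ip{V+\boldsymbol\xi-\bG}{\bx^+-\bz}\le0$. The point $\bar\bx=\mathcal P_{\mathcal W}(\by-\eta V)$ is also determined by the past, and $\|\bx^+-\bar\bx\|\le\eta\|\boldsymbol\xi\|$. So $\E\ip{\boldsymbol\xi}{\bx^+-\bz}=\E\ip{\boldsymbol\xi}{\bx^+-\bar\bx}\ge-\eta\zeta$, and
\begin{equation}\label{eq:proj}
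\E\ip{V}{\bx^+-\bz}\le\E\ip{\bG}{\bx^+-\bz}+\eta\zeta.
\end{equation}
Take $\bz=\mathbf 0$. Since $\bx^+=\by-\eta\bG$ and $\|\bG\|^2-\ip V\bG\ge-\|V\|^2/4\ge-LD/2$, we get
\begin{equation}\label{eq:A}
\E\ip\bG\by\ge(1-\eta L/2)D-\eta\zeta.
\end{equation}
The curvature bounds on $\Phi$, both applied at $\by$, give
\[
\Phi(\bx^+)-\Phi(\bx)\le\ip{V-\be}{\bx^+-\bx}+\tfrac L2\eta^2\|\bG\|^2+\tfrac\mu2\|\bq\|^2.
\]
By \eqref{eq:proj} with $\bz=\bx$,
\begin{equation}\label{eq:B}
\E\Phi(\bx^+)-\Phi(\bx)\le\E\Big[\ip{\bG-\be}{\bq-\eta\bG}+\tfrac L2\eta^2\|\bG\|^2\Big]+\tfrac\mu2\|\bq\|^2+\eta\zeta.
\end{equation}

\noindent\underline{\bf One-step decrease:}
Expanding the squares and using $1/\beta-\beta\ge2b$,
\begin{equation}\label{eq:C}
Q^+-Q\le-\frac b2\ip\bG\by-\beta\ip\bG\bq+\frac{1+\beta}4\eta\|\bG\|^2-\frac b{2\eta}\|\bq\|^2.
\end{equation}
Lemma~\ref{lem:split} gives $\|\be\|\le2\sqrt{\mu D}=\frac b2\sqrt{D/\eta}$. Together with $b\beta\le1/4$, this yields
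\begin{equation}\label{eq:D}
\beta\|\be\|\|\bq\|\le\frac b4\Big(D+\frac{\|\bq\|^2}\eta\Big),\qquad
\beta\eta\|\be\|\|\bG\|\le\frac b8D+\frac\beta8\eta\|\bG\|^2.
\end{equation}
Add $\beta$ times \eqref{eq:B} to the expectation of \eqref{eq:C}. The terms $\ip\bG\bq$ cancel. Now use \eqref{eq:A}, \eqref{eq:D}, $\eta L\le1/64$, $\mu=b^2/(16\eta)$ and $\beta+b/2\le1$:
\begin{align}
\E\mathcal L^+-\mathcal L
&\le-\frac{31b}{256}D-\Big(\frac14-\frac b{32}\Big)\frac b\eta\|\bq\|^2-\Big(\frac{79\beta}{128}-\frac14\Big)\eta\,\E\|\bG\|^2+\eta\zeta\nonumber\\
&\le-\frac b9\,\E\mathcal R+\eta\zeta,\qquad\text{where }\mathcal R=D+\frac{\|\bq\|^2}\eta+\eta\|\bG\|^2.\label{eq:decrease}
\end{align}
The second line uses $b\le1/2\le\beta$.

\noindent\underline{\bf Bounding $\mathcal L^+$ by $\mathcal R$:}
Let $\omega=\mu/\mu_P\ge1$, so that $\mu\|\by\|^2\le\omega D$. By convexity,
\[
F_\pi(\by)\le\ip{\nabla F_\pi(\by)}\by=D-\ip\be\by+\nu\|\by\|^2\le(1+2\sqrt\omega+2\omega)D\le5\omega D.
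\]
Smoothness and $\|\nabla F_\pi\|^2\le2LF_\pi$ give $\beta\Phi(\bx^+)\le F_\pi(\bx^+)\le2F_\pi(\by)+L\eta^2\|\bG\|^2$. From $\bu^+=b\by+\beta\bq-\eta\bG$ and the formula for $\bq^+$,
\[
Q^+\le12\mu\|\by\|^2+\tfrac54\big(\|\bq\|^2/\eta+\eta\|\bG\|^2\big).
\]
Therefore $0\le\mathcal L^+\le22\omega\mathcal R$. With $a=b/(200\omega)=\frac{\mu_P}{50}\sqrt{\eta/\mu}$, inequality \eqref{eq:decrease} gives $(1+a)\E\mathcal L^+\le\mathcal L+\eta\zeta$. Taking total expectations and iterating, $\E\mathcal L_t\le(1+a)^{-t}\mathcal L_0+\eta\zeta/a$. The theorem follows from \eqref{eq:Lbounds}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $L\ge3\mu$, we have $\delta\ge L/3$ and $\theta<c/\delta\le2$.

Suppose first that $\mu_P\ge\mu/121$. Give every device Nesterov's chain $S_m(z)=\frac12(z+z^{-1})I$. Lemma~\ref{lem:chain} applies with $\ell=1$ and $a=s_*$. The claim follows, since $s_*\le\sinh s_*\le3\mu/\sqrt{\mu L}\le363\lambda_P$.

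Now suppose that $\mu_P<\mu/121$. Put $\tau=\theta-1=(\mu-\mu_P)/\delta\in(0,1)$ and $g=\mu_P/\delta$. Then $c/\delta=\theta+g$ and $g<\tau/120$.

\noindent\underline{\bf Three matrices:}
Take $\bv,\bn_m,\bb_m,R_m$ from Lemma~\ref{lem:radius} and Remark~\ref{rem:plain}. Define
\[
\sigma_m=\theta\pi_m,\qquad\psi_m=\ip{\bn_m}\bv\in[0,1],\qquad\bt_m=\bn_m-\psi_m\bv.
\]
From $\sum_m\sigma_m\bn_m=\sum_mP_m\bv=\bv$ and $\sum_m\sigma_m=\theta$, we obtain
\begin{equation}\label{eq:sums}
\sum_m\sigma_m\bt_m=\mathbf 0,\qquad\sum_m\sigma_m(1-\psi_m)=\tau.
\end{equation}
Let
\[
M_1=\sum_mP_mR_m,\qquad A=\sum_mP_m\bt_m\bv^\top,\qquad A'=\sum_mP_m\bv\bt_m^\top.
\]
Lemma~\ref{lem:radius} gives $\sum_mP_m\bt_m=\tau\bv+\sum_m(1-\psi_m)P_m\bv$. Also, $\bv^\top A\bv=\sum_m\sigma_m(1-\psi_m^2)$. By \eqref{eq:sums}, $A'=\sum_m\sigma_m(\bn_m-\bv)\bt_m^\top$, and $\|\bt_m\|^2\le\|\bn_m-\bv\|^2=2(1-\psi_m)$. These facts and \eqref{eq:sums} give
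\begin{equation}\label{eq:AA}
\|A\|\le2\tau,\qquad\|A'\|\le2\tau,\qquad\bv^\top A\bv\ge\tau,\qquad A'\bv=\mathbf 0.
\end{equation}
Since $R_m$ exchanges $\bv$ and $\bn_m$, we have $M_1\bv=M_1^\top\bv=\theta\bv$. For a unit vector $\bu\perp\bv$, we have $\ip{\bb_m}\bu^2\le1-\ip{\bb_m}\bv^2=(1-\psi_m)/2$. Hence, using $\theta\le2$ in the last step,
\begin{equation}\label{eq:gap}
\ip\bu{M_1\bu}+1=2\sum_m\ip{P_m\bu}{\bb_m}\ip{\bb_m}\bu
\le2\Big(\sum_m\frac{\|P_m\bu\|^2}{\pi_m}\Big)^{\frac12}\Big(\sum_m\pi_m\frac{1-\psi_m}2\Big)^{\frac12}
\le\sqrt{2\theta\tau}\le\theta.
\end{equation}

\noindent\underline{\bf Long-range couplings that cancel in the aggregate:}
Let $k\ge1$ be the largest integer with $8\tau k(k-1)\le1$. By maximality, $16\tau k^2\ge8\tau k(k+1)>1$, so $k\ge1/(4\sqrt\tau)$. Put
\[
X(z)=\frac{2+z+z^{-1}}4,\qquad
\varphi(z)=z^k-1-k(z-1)=(z-1)^2\sum_{j=0}^{k-2}(k-1-j)z^j,
\]
and define
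\[
S_m(z)=X(z)\Big[R_m+(z^k-1)\bt_m\bv^\top+(z^{-k}-1)\bv\bt_m^\top-\varphi(z)A-\varphi(z^{-1})A^\top\Big].
\]
Let $|z|=1$. The first three terms in the bracket sum to $UR_mU^*$, where $U=\bv\bv^\top+z^k(I-\bv\bv^\top)$ is unitary. Moreover, $X\in[0,1]$ and $|z-1|^2=4(1-X)$, so $|\varphi(z)|\le2k(k-1)(1-X)$. Thus $S_m(z)$ is Hermitian, and by \eqref{eq:AA},
\[
\|S_m(z)\|\le X\big[1+8\tau k(k-1)(1-X)\big]\le X(2-X)\le1.
\]
Because $\sum_mP_m=I$, the terms in $z^k$ cancel in the aggregate:
\[
M(z)=\sum_mP_mS_m(z)=X(z)\big[M_1+E(z)\big],\qquad
E(z)=k(z-1)A+(z^{-k}-1)A'-\varphi(z^{-1})A^\top.
\]
In particular, $M(z)$ contains no power of $z$ above the second.

\noindent\underline{\bf A slowly decaying solution:}
We have $X(e^a)=\cosh^2(a/2)$. So we seek $a>0$ for which $\lambda(a)=(\theta+g)/\cosh^2(a/2)$ is an eigenvalue of $M_1+E(e^a)$. Let $0\le a\le a_1=2g/(\tau k)$, and write $x=ka\le1/60$ and $E=E(e^a)$. Then
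\[
x\le k(e^a-1)\le x+x^2,\qquad|e^{-ka}-1|\le x,\qquad0\le\varphi(e^{-a})\le e^{-x}-1+x\le x^2/2.
\]
By \eqref{eq:AA}, it follows that $\|E\|\le5\tau x$ and $\bv^\top E\bv\ge\tau(x-x^2/2)$. Since $1-a^2/4\le\cosh^{-2}(a/2)\le1$, we also have $\theta-x^2/2\le\lambda(a)\le\theta+g$.

Let $\Pi=I-\bv\bv^\top$, and let $Y(a)$ be the restriction of $\Pi(\lambda(a)I-M_1-E)$ to $\bv^\perp$. By \eqref{eq:gap}, its quadratic form on unit vectors is at least $1-x^2/2-5x\ge0.9$. So $Y(a)$ is invertible, with $\|Y(a)^{-1}\|\le10/9$. Set $\bu(a)=Y(a)^{-1}\Pi E\bv$. By construction,
\[
\big(M_1+E-\lambda(a)I\big)\big(\bv+\bu(a)\big)=\Psi(a)\bv,\qquad
\Psi(a)=\theta-\lambda(a)+\bv^\top E\bv+\bv^\top E\bu(a).
\]
The function $\Psi$ is continuous, and $\Psi(0)=-g<0$. At $a=a_1$ we have $\tau x=2g$, so
\[
\Psi(a_1)\ge-g+\tau(x-x^2/2)-28\tau^2x^2\ge-g+2g(1-28.5x)>0.
\]
Hence $\Psi(a)=0$ for some $a\in(0,a_1)$, and $c/\delta$ is an eigenvalue of $M(e^a)$. Finally,
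\[
a\le\frac{8g}{\sqrt\tau}=\frac{8\mu_P}{\sqrt{\delta(\mu-\mu_P)}}\le14\lambda_P.
\]
Lemma~\ref{lem:chain} with $\ell=2$ gives $\mathcal E^{\rm q}_T(P)\ge e^{-28\lambda_PT}$ in this case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\underline{\bf Upper bound:}
Write the Hessians as $cI-\delta S_m$, with $S_m$ symmetric contractions. Then $V(\bw)=(cI-\delta M)(\bw-\tw)$, where $M=\sum_mP_mS_m$. For real $y$ we have $\|S_m-\mathrm iyI\|^2\le1+y^2$, so \eqref{eq:gain} gives $\|M-\mathrm iyI\|^2\le\theta^2(1+y^2)$. Every point $\xi_1+\mathrm i\xi_2$ of the numerical range $\{\bz^*M\bz:\bz\in\mathbb C^d,\ \|\bz\|=1\}$ therefore satisfies
\[
\xi_1^2+\xi_2^2-2y\xi_2-ry^2\le\theta^2\qquad\text{for all }y\in\R.
\]
If $r>0$, the choice $y=-\xi_2/r$ gives $\xi_1^2/\theta^2+\xi_2^2/r\le1$. If $r=0$, we get $\xi_2=0$ and $|\xi_1|\le1$. In both cases the numerical range lies in the ellipse $\{\cosh(a+\mathrm i\phi):0\le a\le s,\ \phi\in\R\}$. On this set, the Chebyshev polynomial $C_T$ of degree $T$ satisfies $|C_T|\le\cosh(Ts)$.

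The Chebyshev iteration started at $\mathbf 0$ uses $T$ evaluations of $V$ and returns
\[
\hat\bw=\tw-\frac{C_T(M)}{C_T(c/\delta)}\,\tw.
\]
The Crouzeix--Palencia theorem \cite{cp} states that, for every square matrix $M$ and polynomial $p$, the norm $\|p(M)\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range of $M$. Thus
\[
\frac{\|\hat\bw-\tw\|}{\|\tw\|}\le(1+\sqrt2)\frac{\cosh(Ts)}{\cosh(Ts_*)}\le5\rho_P^T.
\]

\noindent\underline{\bf Lower bound:}
If $r=0$, apply Lemma~\ref{lem:chain} with $S_m(z)=\frac12(z+z^{-1})I$, $\ell=1$ and $a=s_*$. Now let $r>0$, and let $\varsigma$ be the common squared norm of the columns of $P$. Every row has sum $B/N$ and squared norm $B\varsigma/N$. The vector $\bv=\mathbf 1/\sqrt B$ gives $\sum_m\|P_m\bv\|=\sqrt{N\varsigma}$, while uniform $\pi$ in Lemma~\ref{lem:radius} gives $\theta^2\le N\varsigma$. Hence $\theta^2=N\varsigma$. It follows that the vectors $\bt_m=(NP_m\bv-\bv)/\sqrt r$ have unit norm, are orthogonal to $\bv$, and satisfy $\sum_mP_m\bt_m=\sqrt r\,\bv$.

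Choose $\phi$ with $\sin2\phi=1/\theta$ and $\cos2\phi=-\sqrt r/\theta$. Define the orthonormal pair
\[
\ba_m=\cos\phi\,\bv+\sin\phi\,\bt_m,\qquad\ba_m'=\sin\phi\,\bv-\cos\phi\,\bt_m,
\]
and let $S_m(z)=z\,\ba_m\ba_m'^\top+z^{-1}\ba_m'\ba_m^\top$. For $|z|=1$, this matrix is Hermitian with norm one. Its aggregate satisfies
\[
M(z)\bv=\Big[z\sin\phi\,(\cos\phi+\sqrt r\sin\phi)+z^{-1}\cos\phi\,(\sin\phi-\sqrt r\cos\phi)\Big]\bv
=\frac{e^sz+e^{-s}z^{-1}}2\,\bv.
\]
So symmetric Hessians have been aggregated into the asymmetric hopping chain of Hatano and Nelson \cite{hn}. At $z=e^{s_*-s}$, the eigenvalue is $\cosh s_*=c/\delta$. Lemma~\ref{lem:chain} with $\ell=1$ and $a=s_*-s$ gives $\mathcal E^{\rm q}_T(P)\ge\rho_P^T$.
\end{proof}

\section*{Appendix B: Auxiliary Results}
The first result splits $V$ into a gradient and a remainder that is controlled by $\mu$ rather than by $L$.

\begin{lemma}[Splitting the mean field]\label{lem:split}
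Let Assumptions~\ref{ass:f} and~\ref{ass:P} hold, with $f_m(\mathbf 0)=0$ and $\nabla f_m(\mathbf 0)=\mathbf 0$ for all $m$. Define
\[
F_\pi=\sum_m\pi_mf_m,\qquad\nu=\frac{r\delta}\theta,\qquad\Phi=F_\pi-\frac\nu2\|\cdot\|^2,\qquad\be=V-\nabla\Phi,\qquad D(\by)=\ip{V(\by)}\by.
\]
Then $0\le\nu\le2\mu$, and both $\Phi+\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-\Phi$ are convex. At every $\by$,
\[
\mu_P\|\by\|^2\le D,\qquad\|V\|^2\le2LD,\qquad\|\be\|^2\le4\mu D.
\]
\end{lemma}
\begin{proof}
We have $\nu=\delta(\theta-1)(1+1/\theta)\le2(\mu-\mu_P)$, which gives the convexity claims. The bound $\|V-c\by\|\le\theta\delta\|\by\|\le c\|\by\|$ gives the first inequality and, after squaring, the second.

For the third, let $\bu_m=\nabla f_m(\by)-c\by$, so that $\|\bu_m\|\le\delta\|\by\|$. Let $\be_0=\sum_mP_m\bu_m-\bar\bu=V-\nabla F_\pi$. By \eqref{eq:var}, $\|\be_0\|^2\le r(\delta^2\|\by\|^2-\|\bar\bu\|^2)$. Also $\be=\be_0+\nu\by$ and $D-\mu_P\|\by\|^2=\ip{\bar\bu+\be_0}\by+\theta\delta\|\by\|^2$. Therefore
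\begin{align*}
2\nu\big(D-\mu_P\|\by\|^2\big)-\|\be\|^2
&=2\nu\ip{\bar\bu}\by+(2r\delta^2-\nu^2)\|\by\|^2-\|\be_0\|^2\\
&\ge r\|\bar\bu\|^2+2\nu\ip{\bar\bu}\by+(r\delta^2-\nu^2)\|\by\|^2
=r\Big\|\bar\bu+\frac\delta\theta\by\Big\|^2\ge0.
\end{align*}
Hence $\|\be\|^2\le2\nu D\le4\mu D$.
\end{proof}

The next result adapts the chain and resisting-oracle arguments of \cite{ny,nesterov} to block-wise aggregation.

\begin{lemma}[From chains to lower bounds]\label{lem:chain}
Let Assumption~\ref{ass:P} hold. Let $S_m(z)=\sum_lS_{m,l}z^l$ be Laurent polynomials with coefficients in $\R^{B\times B}$ that are Hermitian with norm at most one on $|z|=1$. Suppose that $M(z)=\sum_mP_mS_m(z)$ contains no power of $z$ above $\ell\ge1$, and that $c/\delta$ is an eigenvalue of $M(e^a)$ for some $a>0$. Then $\mathcal E^{\rm q}_T(P)\ge e^{-a\ell T}$, even for instances with a common minimizer.
\end{lemma}
\begin{proof}
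\underline{\bf The chain:}
Consider square-summable sequences $\bx=(\bx_j)_{j\ge0}$ in $\R^B$, and set $\bx_j=\mathbf 0$ for $j<0$. Define $(\mathsf S_m\bx)_j=\sum_lS_{m,l}\bx_{j-l}$. By Parseval's identity, $\mathsf S_m$ is a symmetric contraction. Put $\mathsf M=\sum_mP_m\mathsf S_m$ and $\mathsf J=cI-\delta\mathsf M$. By \eqref{eq:gain}, $\|\mathsf M\|\le\theta$, so $\ip\bx{\mathsf J\bx}\ge\mu_P\|\bx\|^2$.

Let $\mathcal U_n$ be the space of sequences supported on $j<n$, and let $\Pi_n$ be the projection onto it. The degree condition gives $\mathsf M\mathcal U_n\subseteq\mathcal U_{n+\ell}$. Let $\bv^\circ\ne\mathbf 0$ be a real eigenvector of $M(e^a)$ for the eigenvalue $c/\delta$, and let $\bx^\circ_j=e^{-aj}\bv^\circ$. For $j\ge\ell$, we have $(\mathsf M\bx^\circ)_j=e^{-aj}M(e^a)\bv^\circ$. Hence $\bh=\mathsf J\bx^\circ$ lies in $\mathcal U_\ell$.

For $n>\ell T$, let $\bx^{(n)}\in\mathcal U_n$ solve $\Pi_n\mathsf J\bx^{(n)}=\bh$. By coercivity, this solution exists and
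\[
\mu_P\|\bx^{(n)}-\Pi_n\bx^\circ\|\le\|\mathsf J(\bx^\circ-\Pi_n\bx^\circ)\|\to0\qquad(n\to\infty).
\]
Therefore
\begin{equation}\label{eq:tail}
\frac{\operatorname{dist}(\bx^{(n)},\mathcal U_{\ell T})}{\|\bx^{(n)}\|}\longrightarrow\frac{\operatorname{dist}(\bx^\circ,\mathcal U_{\ell T})}{\|\bx^\circ\|}=e^{-a\ell T}.
\end{equation}

\noindent\underline{\bf The instance:}
Give every block dimension $n'=n+B(T+1)$. For orthonormal $\mathbf o_0,\dots,\mathbf o_{n-1}\in\R^{n'}$, define the isometry $O:\mathcal U_n\to\R^B\otimes\R^{n'}$ by $O\bx=\sum_j\bx_j\otimes\mathbf o_j$. It satisfies $P_mO=OP_m$. Let
\[
\tw=O\bx^{(n)},\qquad H_m=cI-\delta\,O\Pi_n\mathsf S_mO^\top,\qquad f_m(\bw)=\tfrac12\ip{\bw-\tw}{H_m(\bw-\tw)}.
\]
These objectives satisfy Assumption~\ref{ass:f} and have the common minimizer $\tw$. Their mean field is
\begin{equation}\label{eq:oracle}
V(\bw)=c\bw-\delta\,O\Pi_n\mathsf MO^\top\bw-O\bh.
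\end{equation}

Fix a $T$-round method. After its $t$-th query, $t=1,\dots,T$, choose the $\mathbf o_j$ with $\ell(t-1)\le j<\ell t$ orthogonal to the earlier ones and to all blocks of the first $t$ queries. After its output, choose the remaining $\mathbf o_j$ orthogonal also to all blocks of $\hat\bw$. The value of $n'$ makes these choices possible.

Then $O^\top$ maps the $t$-th query into $\mathcal U_{\ell(t-1)}$. By \eqref{eq:oracle}, the answer involves only the $\mathbf o_j$ with $j<\ell t$, which have already been chosen. So all answers agree with the final instance. Since $O^\top\hat\bw\in\mathcal U_{\ell T}$,
\[
\|\hat\bw-\tw\|\ge\|O^\top\hat\bw-\bx^{(n)}\|\ge\operatorname{dist}(\bx^{(n)},\mathcal U_{\ell T}).
\]
Divide by $\|\tw\|=\|\bx^{(n)}\|$, take the supremum over $n$, and apply \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
For $y_m\ge0$, we have $(\sum_m\sqrt{y_m})^2=\inf_\pi\sum_my_m/\pi_m$. With $x_i=v_i^2$, this gives
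\[
\theta^2=\max_x\inf_\pi\sum_{i,m}x_i\frac{p_{m,i}^2}{\pi_m},
\]
where $x$ ranges over the probability simplex. The sum is linear in $x$ and is continuous and convex in $\pi$, so Sion's minimax theorem allows the two operations to be exchanged. The infimum is then attained, because no row of $P$ is zero and so the maximum over $i$ diverges as any $\pi_m\to0$.

For optimal $\pi$ and $\bv$,
\[
\theta^2=\Big(\sum_m\|P_m\bv\|\Big)^2\le\sum_m\frac{\|P_m\bv\|^2}{\pi_m}=\sum_iv_i^2\sum_m\frac{p_{m,i}^2}{\pi_m}\le\theta^2.
\]
Equality in the first inequality gives $\|P_m\bv\|=\theta\pi_m$. Equality in the second gives $\sum_mP_m^2\bv/\pi_m=\theta^2\bv$, that is, $\sum_mP_m\bn_m=\theta\bv$.

Inequality \eqref{eq:gain} is the Cauchy--Schwarz inequality with weights $\pi_m$, applied in each block and summed. For \eqref{eq:var}, write $\sum_mP_m\bu_m-\bar\bu=\sum_m(P_m-\pi_mI)(\bu_m-\bar\bu)$. Then argue in the same way, using $\sum_m(p_{m,i}-\pi_m)^2/\pi_m\le r$.
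\end{proof}

\end{document}
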